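# On Short Proofs of Dominance for Convex Relaxations of Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F$ be a bounded polyhedron. Anstreicher showed that the convex lower envelope of a quadratic function on $\mathcal F$ is obtained by minimizing its linearization, with $x$ held fixed, over the convex hull of the matrices $\binom1y\binom1y^T$, $y\in\mathcal F$. As a consequence, this convex hull gives a relaxation of a quadratically constrained quadratic program that is at least as tight as the one given by envelopes. We first derive the envelope formula from a single identity between epigraphs. We next obtain his two companion results, for αBB underestimators on the unit box and for D.C. underestimators built from bounds valid on $\mathcal F$, from an explicit expression for the gap. The D.C. result previously relied on a redundancy theorem for RLT constraints, which we replace with a short argument that does not need Farkas' lemma.

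**Keywords:** Quadratically constrained quadratic programming, convex envelope, epigraph, semidefinite programming, reformulation-linearization technique

## 1 Introduction

This paper concerns lower bounds for the quadratically constrained quadratic program

$$
\begin{array}{lll}
\text{(QCQP)} & \min & f_0(x)\\
&\text{s.t.} & f_i(x)\le d_i,\quad i=1,\dots,q\\
&& x\in\mathcal F=\{x\ge 0 : Ax\le b\}.
\end{array}
$$

Here $A$ is $m\times n$, and $f_i(x)=x^TQ_ix+c_i^Tx$ with $Q_i$ symmetric and possibly indefinite. The set $\mathcal F$ is always assumed to be bounded.

One can relax QCQP by substituting a convex underestimator for each $f_i$, or by substituting a matrix variable $X$ for $xx^T$ and confining $(x,X)$ to a convex set. Anstreicher [2] proved that the second method dominates the first in three settings. His main theorem expresses the convex lower envelope of a quadratic function on $\mathcal F$ in terms of

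$$
\mathcal C=\operatorname{Co}(\mathcal G),\qquad
\mathcal G=\left\{\binom1x\binom1x^T : x\in\mathcal F\right\}.
$$

Our purpose is to simplify the proofs. The theorems and corollaries below are all his, and they carry the numbers used in the July 2010 version of [2].

In Section 2 we prove the envelope formula. The proof in [2] has three parts: the candidate function is convex, it is an underestimator, and it lies above the envelope by a rank-one decomposition and Jensen's inequality. Yıldırım [11, Propositions 3.1 and 5.4] proves a completely positive version, also by separate inequalities, with the help of a decomposition due to Burer [3]. One could instead quote the textbook formula for an envelope as an infimum over convex combinations [8, Corollary 17.1.5], but that formula already contains the substance of the theorem.

We use one affine map, which sends $\mathcal G\times\Re_+$ onto the epigraph of the quadratic and $\mathcal C\times\Re_+$ onto the epigraph of the candidate. All three parts then follow together, with no computation. The ingredients are classical. Describing envelopes by epigraphs is standard [8, Section 5], as is exchanging convex hulls with linear maps; see [5] for a recent use in quadratic programming, and [10] for the joint convexification of general functions. We claim only that arranging them in this way shortens the proof.

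In Section 3 we treat αBB underestimators [1] on the unit box, where the argument of [2] condenses to one identity. In Section 4 we treat the D.C. underestimators of [13], for bounds valid on $\mathcal F$. At this point [2] invokes a result of Sherali and Adams [9, Proposition 8.2] on the reformulation-linearization technique (RLT); we prove what is needed directly. In Section 5 we apply the envelope formula to quadratics on the unit box whose diagonal coefficients are nonpositive.

**Notation** The matrix $X$ is always symmetric and $n\times n$, and

$$
Y(x,X)=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}.
$$

We write $M\succeq0$ for positive semidefiniteness, $M\ge0$ for entrywise nonnegativity, and $M\bullet N$ for the trace inner product. Recall that $Y(x,X)\succeq0$ if and only if $X-xx^T\succeq0$, and that $M\bullet N\ge0$ when $M,N\succeq0$. The diagonal of $X$ is $\operatorname{diag}(X)$, the diagonal matrix with entries $\alpha$ is $\operatorname{Diag}(\alpha)$, the all-ones vector is $e$, and $\operatorname{Co}$ denotes the convex hull. An infeasible problem has value $+\infty$.

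## 2 Two exact convexifications

The convex lower envelope $\hat f$ of $f$ is the largest convex function on $\mathcal F$ with $\hat f\le f$. The relaxations to be compared have values

$$
\begin{aligned}
\hat z&=\inf\{\hat f_0(x) : \hat f_i(x)\le d_i,\ i=1,\dots,q,\ \ x\in\mathcal F\},\\
\tilde z&=\inf\{Q_0\bullet X+c_0^Tx : Q_i\bullet X+c_i^Tx\le d_i,\ i=1,\dots,q,\ \ Y(x,X)\in\mathcal C\}.
\end{aligned}
$$

Since $\mathcal F$ is convex, $Y(x,X)\in\mathcal C$ implies $x\in\mathcal F$. The convex hull of a compact set in finite dimensions is compact [8, Theorem 17.2], so $\mathcal C$ is compact and the minimum in Theorem 1 is attained.

For $h:\mathcal F\to\Re$, let $\operatorname{epi}h=\{(x,s):x\in\mathcal F,\ s\ge h(x)\}$. Then $h$ is a convex underestimator of $f$ exactly when $\operatorname{epi}h$ is a convex set containing $\operatorname{epi}f$.

**Theorem 1.** *Let $f(x)=x^TQx+c^Tx$. At every point $x$ of the bounded polyhedron $\mathcal F$,*

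$$
\hat f(x)=\min_X\{Q\bullet X+c^Tx : Y(x,X)\in\mathcal C\}.
$$

*Proof.* Call the right-hand side $g(x)$. The affine map

$$
T\big(Y(x,X),\,t\big)=\big(x,\ Q\bullet X+c^Tx+t\big)
$$

sends $\mathcal C\times\Re_+$ onto $\operatorname{epi}g$, by the definition of $g$. It sends $\mathcal G\times\Re_+$ onto $\operatorname{epi}f$, because $Q\bullet xx^T=x^TQx$. Affine maps preserve convex combinations, so

$$
\operatorname{epi}g
=T\big(\operatorname{Co}(\mathcal G\times\Re_+)\big)
=\operatorname{Co}\big(T(\mathcal G\times\Re_+)\big)
=\operatorname{Co}(\operatorname{epi}f).
$$

Thus $\operatorname{epi}g$ is the smallest convex set containing $\operatorname{epi}f$, and hence $g$ is the largest convex underestimator of $f$. □

**Corollary 1.** $\hat z\le\tilde z$.

*Proof.* If $(x,X)$ is feasible in the problem defining $\tilde z$, then $x\in\mathcal F$ and $\hat f_i(x)\le Q_i\bullet X+c_i^Tx$ for $i=0,\dots,q$. So $x$ is feasible in the problem defining $\hat z$, with no larger objective value. □

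An example from [2] shows that the inequality can be strict. Minimize $x^2$ subject to $-x^2\le-\frac12$ on $\mathcal F=[0,1]$. The set $\mathcal C$ is described by $x^2\le X\le x$, so $\tilde z=\frac12$. By Theorem 1, the lower and upper boundaries of this region give the envelopes $x^2$ and $-x$ of the objective and the constraint, so $\hat z=\frac14$.

## 3 Two relaxations on a box

Now let $\mathcal F=\{x:0\le x\le e\}$. For $\alpha\ge0$ with $Q+\operatorname{Diag}(\alpha)\succeq0$, the αBB underestimator [1] of $f(x)=x^TQx+c^Tx$ is

$$
f_\alpha(x)=x^T(Q+\operatorname{Diag}(\alpha))x+(c-\alpha)^Tx.
$$

Let $z_{\alpha\rm BB}$ be the value of QCQP after each $f_i$ is replaced by such an underestimator, with its own choice of $\alpha$. Define $z_{\rm SDP}$ in the same way as $\tilde z$, but with the conditions $Y(x,X)\succeq0$ and $\operatorname{diag}(X)\le x$ in place of $Y(x,X)\in\mathcal C$. The next proof writes the inequalities of [2] as an identity, which removes the auxiliary minimizations used there.

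**Theorem 2.** *Suppose that $\alpha\ge0$ and $Q+\operatorname{Diag}(\alpha)\succeq0$. If $Y(x,X)\succeq0$ and $\operatorname{diag}(X)\le x$, then $f_\alpha(x)\le Q\bullet X+c^Tx$.*

*Proof.* Both terms on the right-hand side of

$$
Q\bullet X+c^Tx-f_\alpha(x)=(Q+\operatorname{Diag}(\alpha))\bullet(X-xx^T)+\alpha^T(x-\operatorname{diag}(X))
$$

are nonnegative. □

The hypotheses give $x_j^2\le X_{jj}\le x_j$ for each $j$, and therefore $x\in\mathcal F$. Arguing as in Corollary 1, we obtain the second dominance result.

**Corollary 2.** *If $\mathcal F$ is the unit box, then $z_{\alpha\rm BB}\le z_{\rm SDP}$ for every choice of αBB underestimators.*

## 4 Two relaxations on a polytope

We return to a general bounded $\mathcal F$. Suppose that $l_j\le v_j^Tx\le u_j$ for all $x\in\mathcal F$, $j=1,\dots,k$. For $\alpha\ge0$ such that $Q(\alpha)=Q+\sum_j\alpha_jv_jv_j^T\succeq0$, the D.C. underestimator [13] of $f(x)=x^TQx+c^Tx$ is

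$$
f_\alpha(x)=f(x)-\sum_{j=1}^k\alpha_j(v_j^Tx-l_j)(u_j-v_j^Tx).
$$

Let $z_{\rm DC}$ be the value of QCQP after each $f_i$ is replaced by such an underestimator, again with its own choice of $\alpha$.

To describe the competing relaxation, put

$$
B=\begin{pmatrix}1&0\\0&I\\b&-A\end{pmatrix},\qquad Y^+(x,X)=B\,Y(x,X)\,B^T.
$$

The entries of $Y^+(x,X)$ are the linearized pairwise products of the components of $(1,x,b-Ax)$, so $Y^+(x,X)\ge0$ consists of the linear constraints and their RLT constraints. Define $z_{\rm DNN}$ in the same way as $\tilde z$, but with the conditions $Y^+(x,X)\ge0$ and $Y^+(x,X)\succeq0$ in place of $Y(x,X)\in\mathcal C$.

Call $p\in\Re^{n+1}$ *valid* if $p^T\binom1x\ge0$ for all $x\in\mathcal F$. The vectors $p_j=\binom{-l_j}{v_j}$ and $r_j=\binom{u_j}{-v_j}$ are valid, and

$$
p_j^TY(x,X)r_j=(v_j^Tx-l_j)(u_j-v_j^Tx)-v_j^T(X-xx^T)v_j. \tag{1}
$$

Nonnegativity of (1) is the RLT constraint obtained by multiplying the two bounds on $v_j^Tx$.

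**Theorem 3.** *Suppose that $\alpha\ge0$ and $Q(\alpha)\succeq0$. If $Y(x,X)\succeq0$ and $p_j^TY(x,X)r_j\ge0$ for $j=1,\dots,k$, then $f_\alpha(x)\le Q\bullet X+c^Tx$.*

*Proof.* By (1),

$$
Q\bullet X+c^Tx-f_\alpha(x)=Q(\alpha)\bullet(X-xx^T)+\sum_{j=1}^k\alpha_j\,p_j^TY(x,X)r_j\ \ge\ 0.\qquad\square
$$

To use Theorem 3 we must know that the RLT constraints of $\mathcal F$ imply those formed from other valid inequalities. This is the step that [2] takes from [9]. The usual argument applies Farkas' lemma to write each valid vector as a nonnegative combination of the rows of $B$; see for example [12, Theorem 3]. No multipliers are needed if the two factors are handled one at a time. The idea of reading product constraints as cone membership for the columns of a matrix comes from Lovász and Schrijver [6].

**Lemma 1.** *Let $\mathcal F$ be nonempty and bounded, and let $Y$ be symmetric with $BYB^T\ge0$. Then $p^TYr\ge0$ for all valid $p$ and $r$.*

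*Proof.* Suppose that $y=\binom tw$ satisfies $By\ge0$, that is, $t\ge0$, $w\ge0$ and $Aw\le tb$. If $t>0$, then $w/t\in\mathcal F$. If $t=0$, then $\mathcal F+w\subseteq\mathcal F$, which forces $w=0$. In either case,

$$
By\ge0\quad\Longrightarrow\quad p^Ty\ge0\ \text{ and }\ r^Ty\ge0. \tag{2}
$$

Applying (2) to each column of $YB^T$ gives $r^TYB^T\ge0$, or equivalently $B(Yr)\ge0$. Applying (2) to $Yr$ then gives $p^TYr\ge0$. □

**Theorem 4.** *For every choice of D.C. underestimators whose bounds $l_j\le v_j^Tx\le u_j$ hold on the bounded polyhedron $\mathcal F$, we have $z_{\rm DC}\le z_{\rm DNN}$.*

*Proof.* Let $(x,X)$ be feasible in the problem defining $z_{\rm DNN}$. The first column of $Y^+(x,X)$ is nonnegative, so $x\in\mathcal F$. Its leading principal block is $Y(x,X)$, so $Y(x,X)\succeq0$. Lemma 1 gives $p_j^TY(x,X)r_j\ge0$ for all $j$. By Theorem 3, applied to each $f_i$, the point $x$ is feasible in the problem defining $z_{\rm DC}$, with no larger objective value. □

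## 5 An application

The analysis of circle packing in [2] rests on a variant of Theorem 1 for the unit box. The Boolean quadric polytope [7] is

$$
\mathcal{BQP}_n=\operatorname{Co}\{(\xi,(\xi_i\xi_j)_{i<j}):\xi\in\{0,1\}^n\},
$$

and we let

$$
\mathcal B_n=\{(x,X):(x,(X_{ij})_{i<j})\in\mathcal{BQP}_n,\ \ 0\le\operatorname{diag}(X)\le x\}.
$$

In [2] the variant is proved by running the three-part argument a second time. It is enough to compare the two minima, using an inclusion of Burer and Letchford [4, Proposition 5] and the change of diagonal from [2].

**Theorem 5.** *Let $\mathcal F$ be the unit box, and let $f(x)=x^TQx+c^Tx$ with $\operatorname{diag}(Q)\le0$. At every $x\in\mathcal F$,*

$$
\hat f(x)=\min_X\{Q\bullet X+c^Tx:(x,X)\in\mathcal B_n\}.
$$

*Proof.* For $y\in\mathcal F$, a random vector $\xi\in\{0,1\}^n$ with independent components and mean $y$ has $\mathbb E[\xi_i\xi_j]=y_iy_j$ for $i<j$. Since also $0\le y_i^2\le y_i$, we have $(y,yy^T)\in\mathcal B_n$. By convexity, $Y(x,X)\in\mathcal C$ implies $(x,X)\in\mathcal B_n$.

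Conversely, let $(x,X)\in\mathcal B_n$, and let $\bar X$ be $X$ with its diagonal replaced by $x$. Binary vectors satisfy $\xi_i^2=\xi_i$, so the convex combination that places $(x,(X_{ij})_{i<j})$ in $\mathcal{BQP}_n$ also places $Y(x,\bar X)$ in $\mathcal C$. Moreover $Q\bullet\bar X\le Q\bullet X$, because $\operatorname{diag}(Q)\le0$ and $\operatorname{diag}(X)\le x$. The minimum over $\mathcal B_n$ therefore equals the minimum in Theorem 1. □
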